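# Noisy $k$-Center Beyond Greedy: Query Lower Bounds for Arbitrary Algorithms in General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-center problem on $n$ points of an arbitrary metric space, when each distance query is corrupted by Gaussian noise of variance $\sigma^2$. Jali, Karamchandani and Moharir obtained a factor of two by simulating the greedy algorithm. They proved a lower bound for algorithms that reproduce the greedy sequence, and asked for a more general one. We prove two lower bounds that hold for every algorithm. The optimal radius is scaled to 1, and $k\ge 300$.

First, if every greedy choice is made by a margin $\gamma\le1/k$ and $n\ge Ck^4/\gamma^2$, a factor of two requires $\Omega(\sigma^2nk/\gamma^2)$ queries in the worst case. Simulating greedy is therefore optimal up to a logarithm when $\sigma\ge1$. Second, if $\varepsilon\le1/4$ and $n\ge Ck^4/\varepsilon^2$, a factor of $2+\varepsilon$ with $e\le k/200$ extra centers requires $\Omega(\sigma^2n\varepsilon^{-2}\min\{k^{1/3},k/(e+1)\})$ queries. An exponential-time algorithm matches this up to logarithms when $e\ge k^{2/3}$, $\varepsilon\le k^{-3/2}$ and $\sigma\ge1$. For smaller $e$ a gap remains.

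## I. Introduction

The $k$-center problem asks for $k$ points of a metric space that minimize the largest distance from a point to its nearest center. The greedy algorithm, which repeatedly adds the farthest point, achieves a factor of two and reads $O(nk)$ distances [2]. When distances come from measurements or human judgments, each must be sampled many times. Jali, Karamchandani and Moharir [1] treat every pair of points as a bandit arm and give several adaptive schemes that recover the greedy centers. In the worst case, each of the $nk$ distances is then estimated to high precision.

It is not clear that this work is necessary. The lower bound in [1] concerns algorithms that must name the greedy centers in the greedy order. An algorithm that only has to return a good solution has much more freedom. The usual hard instance hides one outlier, which greedy is forced to find. Another algorithm may cover that outlier without ever finding it, and may confirm this from rough estimates alone. In this work we bound how much such freedom can save.

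## II. Our contributions

All results are for general metrics in the Noisy Distance Sampling model of [1], with the optimal radius scaled to 1. The lower bounds assume $k\ge300$, and $C$ is an absolute constant.

*(a)* For a factor of exactly two, leaving the greedy path saves at most a logarithm in the worst case. On instances with greedy gap $\gamma\le1/k$ and $n\ge Ck^4/\gamma^2$, every algorithm needs $\Omega(\sigma^2nk/\gamma^2)$ queries (Theorem 1). In this range, this gives the general lower bound that [1] asks for, in worst-case form.

*(b)* For a factor of $2+\varepsilon$, with $\varepsilon\le1/4$ and $n\ge Ck^4/\varepsilon^2$, the cost of precision still grows polynomially with $k$. Returning $k+e$ centers, for $0\le e\le k/200$, takes
$$\Omega\Big(\frac{\sigma^2n}{\varepsilon^2}\min\Big\{k^{1/3},\frac{k}{e+1}\Big\}\Big)$$
queries (Theorem 2). In particular, with exactly $k$ centers, no bound of the form $\sigma^2(n\,\mathrm{poly}(k)+n/\varepsilon^2)$ is possible, even up to logarithms.

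*(c)* We give an exponential-time algorithm that uses $e\ge1$ extra centers and $\tilde O(\sigma^2nk/(e\varepsilon^2))$ queries, when $\sigma\ge1$, $\varepsilon\le k^{-3/2}$ and $n\ge k^4$ (Theorem 3). Together with (b), this determines the trade-off between centers and queries for $k^{2/3}\le e\le k/200$.

For a factor of $2+\varepsilon$ and fewer extra centers, our bounds do not meet. With exactly $k$ centers, the coefficient of $\sigma^2n/\varepsilon^2$ lies between $k^{1/3}$ and $k$, up to logarithms.

## III. Related Work

The closest work is [1], which introduced the problem and gave gap-dependent upper bounds. Its lower bound is stated for coordinate queries, with a remark that the argument extends to noisy distances. With exact distances, $\Omega(nk)$ queries are needed for any bounded ratio [4]. That bound does not capture the cost of resolving small differences under noise.

Other work on $k$-center assumes that errors persist, so that repeating a query does not help. This includes comparison oracles [5] and the weak–strong oracle model [6], where the ratio $6+\varepsilon$ is obtained in [7], [8]. In the bi-metric model, a cheap oracle is accurate to a factor $c$, and [9] shows that beating the ratio $c$ takes $\Omega(n)$ exact queries. These results do not address the cost of approaching the factor two. We know of no earlier lower bound in the present model that holds for all approximation algorithms and grows with both $k$ and the required precision.

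Several of our tools are standard. Lemma 1 combines the change of measure used for bandits [10], [11] with truncation, in the spirit of [12]. Planting an outlier is the usual route to $\Omega(nk)$ bounds. Hiding a perfect candidate among candidates that each miss one point is the folklore argument for finding an all-ones row of a matrix, and related swaps appear in lower bounds for set cover [13]. Our algorithm builds on threshold greedy [3] and the Occam bound [14]. What is new is a metric in which the outlier is hard both to find and to cover by other means, and the matching use of extra centers.

Section IV fixes the model, Section V presents the lower bounds, and Section VI presents the algorithm. Section VII concludes. The proofs are in the appendices.

## IV. Problem Setup

Let $(\mathcal V,d)$ be a metric space with $n$ points. For $\mathcal S\subseteq\mathcal V$, define the bottleneck distance and the optimum by
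$$\Delta(\mathcal S)=\max_{v\in\mathcal V}\min_{u\in\mathcal S}d(u,v),\qquad \mathrm{OPT}=\min_{|\mathcal S|=k}\Delta(\mathcal S).$$
A query $(u,v)$ returns $d(u,v)$ plus independent $\mathcal N(0,\sigma^2)$ noise. An algorithm may be randomized, may query any pairs adaptively, and may use unlimited computation. Solutions with extra centers are still compared with the optimum for $k$ centers.

The points in [1] have coordinates, but its algorithms for this oracle do not use them, and its approximation guarantee rests on the triangle inequality. We therefore allow any metric. Our hard instances are not claimed to be Euclidean.

An instance with a given first center $s_1$ has **gap $\gamma$** if, in each of the $k-1$ greedy stages, the distance from the farthest point to the current centers exceeds that of every other point by at least $\gamma$.

The baseline is to run greedy with each of its distances estimated to within less than $\gamma/2$. With probability $1-\delta$, this can be done with
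$$O\big(nk\,(1+\sigma^2\gamma^{-2}\log(n/\delta))\big)\tag{1}$$
queries. On an instance with gap $\gamma$, it returns the greedy centers and so achieves a factor of two. On any instance, Gonzalez's packing argument gives $\Delta\le2\,\mathrm{OPT}+\gamma$. The schemes of [1] refine this baseline by adapting to the individual gaps.

## V. Lower Bounds

In both theorems, $c,C>0$ are absolute constants and $\sigma>0$ is arbitrary. We have not optimized the constants.

**Theorem 1.** *Let $k\ge300$, $0<\gamma\le1/k$ and $n\ge Ck^4/\gamma^2$. Consider the $n$-point instances with $\mathrm{OPT}=1$, nonzero distances in $[1,3]$, and gap $\gamma$ from a given first center. Suppose that on each of them an algorithm returns, with probability at least $4/5$, at most $k$ centers with $\Delta\le2$. Then on one of them its expected number of queries is at least*
$$c\,\frac{\sigma^2nk}{\gamma^2}.$$

The output need not contain the given first center or any other greedy center. For $\sigma\ge\gamma$, the bound matches (1) up to the logarithm. Some condition like $\gamma\le1/k$ is unavoidable, since on an instance with gap $\gamma$ the bottleneck distance falls by at least $\gamma$ in every stage.

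**Theorem 2.** *Let $k\ge300$, $0\le e\le k/200$, $0<\varepsilon\le1/4$ and $n\ge Ck^4/\varepsilon^2$. Consider the $n$-point instances with $\mathrm{OPT}=1$ and nonzero distances in $[1,3]$. Suppose that on each of them an algorithm returns, with probability at least $4/5$, at most $k+e$ centers with $\Delta\le2+\varepsilon$. Then on one of them its expected number of queries is at least*
$$c\,\frac{\sigma^2n}{\varepsilon^2}\min\Big\{k^{1/3},\frac{k}{e+1}\Big\}.$$

Both theorems are proved in Appendix A from one construction, which we now describe informally. The optimal clusters are arranged in groups of about $\ell$. A large set of points is ambiguous: each of them appears close to all the optimal centers of its group. One ambiguous point is an outlier, and finding it takes about $n\ell$ precise estimates.

An optimal center from the outlier's group would cover it. We therefore hide each optimal center among false candidates, each of which misses one point of the cluster. A false candidate also covers the outlier, but using it wastes a center. There are too few spare centers to do this in most groups.

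The false candidates must belong to optimal clusters of their own, whose centers we call *hubs*. By the triangle inequality, a hub lies within about 2 of every cluster whose candidates it serves, so finding one frees about $\ell$ centers. For Theorem 1 we place the hubs at a distance slightly above 2, which makes them useless, and take $\ell$ of order $k$.

For Theorem 2 this is not possible, so we hide the hubs as well. Each costs about $n$ precise estimates to find. The algorithm needs about $k/\ell$ spare centers, and hence about $k/\ell^2$ hubs. Balancing $n\ell$ against $nk/\ell^2$ gives $\ell=k^{1/3}$.

## VI. Noisy Distance Sampling with Extra Centers

The hard instances suggest an algorithm. A point that is close to few optimal centers should need few precise estimates. Points that are close to many can all be covered by a few extra centers. The scheme NS-Cover does this without knowing the optimal centers. We assume that the scale is known up to a factor of two, so that $1\le\mathrm{OPT}\le2$.

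### A. NS-Cover: Algorithm

Fix $1\le e\le k$, $0<\varepsilon\le1$ and $0<\delta<1$. For each pair we use two estimates, each computed when first needed and then stored.

- The *rough* estimate $\tilde d$ averages $\lceil8\sigma^2\ln(4n^2/\delta)\rceil$ queries.
- The *precise* estimate $\hat d$ averages $\lceil72\sigma^2\varepsilon^{-2}\ln(4n^2/\delta)\rceil$ queries.

Both are zero on the diagonal. For a trial radius $r\ge1$, let
$$\Gamma(u)=\{x:\tilde d(u,x)\le r+1/2\},$$
and write $x\sim p$ if $\hat d(x,p)\le2r+\varepsilon/6$. Put $L=\lceil(k/e)\ln n\rceil$.

The scheme grows a set $P$ of mutually distant points. A **plan** for $P$ consists of a set $E$ of at most $k+e-|P|$ further centers and a *guide* $u_p\in\mathcal V$ for each $p\in P$. Write $\Gamma(E)=\bigcup_{u\in E}\Gamma(u)$. The *list* of a point $x$ is
$$\mathcal L(x)=\{p\in P:x\in\Gamma(u_p)\}.$$
The plan **handles** $x$ if either $x\in\Gamma(E)$, or $|\mathcal L(x)|\le L$ and $x\sim p$ for some $p\in\mathcal L(x)$.

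At the start, draw a multiset $W$ of
$$M=\big\lceil ek\ln\big(10(n+1)^{4k}/(\varepsilon\delta)\big)\big\rceil$$
independent uniform points, and compute $\tilde d$ on $W\times\mathcal V$.

**Algorithm 1: Cover$(r)$**

1. Set $P=\emptyset$ and $U=\mathcal V$.
2. If $|P|>k$, fail. Otherwise compute $\hat d$ on $W\times P$, and search exhaustively for a plan that handles all of $W$. If there is none, fail.
3. Compute the rough estimates from $E$ and from the guides to all points.
4. For each $x\in U\setminus\Gamma(E)$ in turn:
   - Remove $x$ from $U$.
   - If $|\mathcal L(x)|\le L$, test $x\sim p$ for each $p\in\mathcal L(x)$.
   - If no test has succeeded, test $x\sim p$ for each $p\in P$.
   - If these tests also fail, add $x$ to $P$ and go to Step 2.
5. Return $P\cup E$.

NS-Cover performs a binary search over the radii $r_j=1+j\varepsilon/3$, for $0\le j\le\lceil3/\varepsilon\rceil$. It finds an index $j$ at which Cover succeeds, such that either $j=0$ or Cover fails at $j-1$. It returns the set found at $r_j$.

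### B. NS-Cover: Correctness and Query Complexity

**Theorem 3.** *Let $\sigma\ge1$, $1\le e\le k$, $0<\varepsilon\le1$ and $1\le\mathrm{OPT}\le2$. With probability at least $1-\delta$, NS-Cover returns at most $k+e$ centers with $\Delta\le(2+\varepsilon)\mathrm{OPT}$, using*
$$O\left(\sigma^2\Big(\frac{nk}{e\varepsilon^2}+\frac{k^3e}{\varepsilon^2}+nk^2e\Big)\log^3\frac{n}{\varepsilon\delta}\right)$$
*queries.*

The proof is in Appendix B. The first term dominates when $n\ge k^4$ and $\varepsilon\le k^{-3/2}$. Aborting when the bound is exceeded makes it hold on every run. Combining this with Theorem 2 gives the following.

**Corollary 1.** *Let $\sigma\ge1$, $k^{2/3}\le e\le k/200$, $\varepsilon\le k^{-3/2}$ and $n\ge Ck^4/\varepsilon^2$. On metrics with $1\le\mathrm{OPT}\le2$, the worst-case expected query complexity of finding a $(2+\varepsilon)$-approximation with $k+e$ centers, with probability $4/5$, is*
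$$\tilde\Theta\Big(\frac{\sigma^2nk}{e\,\varepsilon^2}\Big),$$
*where the tilde hides powers of $\log n$.*

## VII. Conclusion

For general metrics and large $n$, the worst-case cost of simulating greedy is also the cost of guaranteeing a factor of two, up to a logarithm. Allowing a factor of $2+\varepsilon$ does not remove the polynomial dependence on $k$ from the cost of precision. Extra centers reduce it, at a rate that we determined for $k^{2/3}\le e\le k/200$ and small $\varepsilon$. The main open question is the exponent of $k$ for a factor of $2+\varepsilon$ with exactly $k$ centers, which lies in $[1/3,1]$. We also leave open the case of small $n$, and whether the trade-off can be attained in polynomial time.

## Appendix A: Proofs of Theorems 1 and 2

Suppose that the algorithm makes at most $T_0$ queries in expectation on each instance under consideration. Stop it after $T=\lfloor10T_0\rfloor$ queries, with an arbitrary output if it has not finished. By Markov's inequality, its error on each instance is now at most $3/10$. We may assume that on every sequence of answers it makes at most $T$ queries and outputs a set $\mathcal S$ with $|\mathcal S|\le k+e$. For Theorem 1 we put $e=0$. It suffices to bound $T$ from below.

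### 1. A search lemma

The error term in the next lemma is linear in the expected number of queries. This is what lets us add it over many simultaneous searches.

**Lemma 1.** *Let $f_0,f_1,\dots,f_N$ assign a mean answer to every query. Suppose that on each query at most one $f_\theta$, $\theta\ge1$, differs from $f_0$, and that it differs by at most $\rho$. Call a query relevant if such a $\theta$ exists. Run an algorithm with a finite query budget, and let $\mathbb P_\theta$ be the law of its transcript under $f_\theta$. Let $R$ be its number of relevant queries, and put $\bar R=\frac1N\sum_{\theta\ge1}\mathbb E_\theta R$. For any events $A_1,\dots,A_N$, the numbers*
$$p=\frac1N\sum_{\theta\ge1}\mathbb P_\theta(A_\theta),\qquad p_0=\frac1N\sum_{\theta\ge1}\mathbb P_0(A_\theta)$$
*satisfy $p\le2p_0+\xi$ and $p_0\le2p+\xi$, where $\xi=44\rho^2\bar R/(\sigma^2N)$.*

*Proof.* Write $h^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$, and recall that $h^2\le\mathrm{KL}$. The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ gives, for every $\phi$ with values in $[0,1]$,
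$$\mathbb E_{\mathbb P}\phi\le2\,\mathbb E_{\mathbb Q}\phi+2h^2(\mathbb P,\mathbb Q).\tag{2}$$
Put $\kappa=\rho^2/\sigma^2$. By (2), it is enough to prove
$$\frac1N\sum_{\theta\ge1}h^2(\mathbb P_0,\mathbb P_\theta)\le\frac{22\kappa\bar R}{N}.\tag{3}$$

Suppose first that $N<2\kappa$. All the laws agree until the first relevant query. Hence $h^2(\mathbb P_0,\mathbb P_\theta)\le2\mathbb P_\theta(R\ge1)$, and the average is at most $2\bar R\le4\kappa\bar R/N$.

Otherwise let $\tau=\lfloor N/(2\kappa)\rfloor\ge N/(4\kappa)$. Stop the run after its $\tau$-th relevant query. Let $\mathbb P'_\theta$ be the law of the stopped transcript, and let $R'=\min\{R,\tau\}$. By the chain rule [10], [11, Lemma 15.1], $\mathrm{KL}(\mathbb P'_0\|\mathbb P'_\theta)$ is the $\mathbb P'_0$-expectation of the sum of $(f_\theta-f_0)^2/(2\sigma^2)$ over the queries made. Each relevant query contributes for only one $\theta$, so
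$$\bar h:=\frac1N\sum_{\theta\ge1}h^2(\mathbb P'_0,\mathbb P'_\theta)\le\frac{\kappa\,\mathbb E_0R'}{2N}.$$
Apply (2) to $\phi=R'/\tau$ and average over $\theta$. This gives
$$\mathbb E_0R'\le2\bar R+2\tau\bar h\le2\bar R+\tfrac12\mathbb E_0R'.$$
Thus $\mathbb E_0R'\le4\bar R$ and $\bar h\le2\kappa\bar R/N$.

The stopped and full transcripts coincide on $\{R<\tau\}$. Therefore
$$h^2(\mathbb P_0,\mathbb P_\theta)\le h^2(\mathbb P'_0,\mathbb P'_\theta)+\mathbb P_0(R\ge\tau)+\mathbb P_\theta(R\ge\tau).$$
By Markov's inequality, the average of the right side is at most $2\kappa\bar R/N+5\bar R/\tau\le22\kappa\bar R/N$. This proves (3). ∎

### 2. The instances

For Theorem 1, take $s=1$. For Theorem 2, take $\gamma=2\varepsilon$ and
$$s=\max\{\lceil k^{2/3}/200\rceil,\ e+1\}.$$
In both cases put
$$K=k-s-1,\qquad g=100s,\qquad \ell=\lfloor K/g\rfloor,\qquad m=\lfloor n/(8K)\rfloor.$$
The assumptions on $k$ and $e$ give $K\ge g$ and $K\ge k/2$. Hence
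$$\frac{k}{400s}\le\ell\le\frac{k}{100s}.\tag{4}$$

There are $K$ **classes**. Divide them into $g$ **groups** of $\ell$ or $\ell+1$ classes each. Divide the groups into $s$ **blocks** of 100 groups each. The points are as follows.

- Each class $i$ has a set $C_i$ of $m$ *candidates* and a set $Q_i$ of $m$ *witnesses*.
- Each group $a$ has a set $X_a$ of $\ell m$ *ambiguous points*.
- There is a set $B$ of $\lfloor n/2\rfloor$ *base points*.
- The remaining points form a set $D$.

Write $\mathcal C=\bigcup_iC_i$ and $X=\bigcup_aX_a$. Then
$$m\ge\frac n{16k},\qquad|X|\ge\frac n{32},\qquad|D|\ge\frac n8.\tag{5}$$

This structure is public. The following hidden variables are independent and uniform:

- a *true candidate* $t_i\in C_i$ for each class, all other candidates being *false*;
- a witness $w(u)\in Q_i$ for each $u\in C_i$;
- a *label* $\lambda(x)$ for each $x\in X_a$, chosen among the classes of group $a$;
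- a *hub* $v_\beta\in D$ for each block $\beta$, where hubs may coincide.

An instance has either one *outlier* $z\in X$ or none. The members of class $i$ are
$$Y_i=Q_i\cup\{x\in X:\lambda(x)=i,\ x\ne z\}.$$
For a parameter $0\le\eta<\gamma$, define the distances between distinct points by this table.

| Pair | Distance |
|---|---|
| $t_i$ and a point of $Y_i$ | $1$ |
| a false $u\in C_i$ and a point of $Y_i\setminus\{w(u)\}$ | $1+\eta$ |
| $u\in C_i$ and a point of $X_a\setminus Y_i$, where class $i$ is in group $a$ | $1+\gamma$ |
| a false candidate and the hub of its block | $1$ |
| a true candidate and the hub of its block | $1+\eta$ |
| a candidate and any other point of $D$ | $1+\gamma$ |
| two points of $D\cup B$ | $1$ |
| two points of the same $Y_i$ | $2$ |
| a candidate and another point of $\mathcal C\cup B$ | $2$ |
| $v_\beta$ and a witness or ambiguous point of block $\beta$ | $2+\eta$ |
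| every other pair | $2+\gamma$ |

In particular, a false candidate $u$ is at distance $2+\gamma$ from its own witness $w(u)$.

**Lemma 2.** *These distances form a metric with $\mathrm{OPT}=1$.*

*Proof.* All distances lie in $[1,2+\gamma]$. A violation of the triangle inequality therefore needs a path with two edges shorter than $1+\gamma$, whose endpoints are more than 2 apart. Such edges lie inside $D\cup B$, join a hub to a candidate, or join $C_i$ to $Y_i$. Consider the middle point of the path.

If it lies in $D\cup B$ or in some $Y_i$, both endpoints lie in $\mathcal C\cup D\cup B$, which has diameter 2. If it lies in $C_i$, each endpoint is a member of $Y_i$ or the hub of that block. Two members are at distance 2. The hub and a member are at distance $2+\eta$, and this is also the length of the path, whether the middle candidate is true or false. So there is no violation.

The true candidates, the hubs and the outlier number at most $K+s+1=k$, and every point is within 1 of one of them. Since $n>k$, the optimum is exactly 1. ∎

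For Theorem 2 we use the instances with an outlier and $\eta=0$. On these, $\Delta(\mathcal S)\le2+\varepsilon$ holds if and only if $\Delta(\mathcal S)\le2$.

For Theorem 1 we use an outlier, a small $\eta>0$, and one further change. Fix a point $q_i\in Q_i$ for each class. For $1\le j\le K$, raise the distance from $q_j$ to every point of $B\cup\{q_1,\dots,q_{j-1}\}$ to
$$2+(K+2-j)\gamma.$$
This is at most 3, because $\gamma\le1/k$. Only $C_j$ has points at distance less than 2 from $q_j$, and only $D\cup B$ has points at distance less than 2 from a base point. Every two-edge path joining a raised pair thus has length at least 3. So the distances still form a metric, and still $\mathrm{OPT}=1$.

Start greedy at any base point. Every point other than the $q_j$ is within $2+\gamma$ of it. Greedy therefore selects $q_1,\dots,q_K$ in order, each by a margin of at least $\gamma$. After that, the outlier is at distance $2+\gamma$ and every other point is within 2. So the last of the $K+2=k$ centers also has margin $\gamma$, and the instance has gap $\gamma$. We give the algorithm a fixed base point as the first center.

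### 3. What a correct output must contain

The following definitions depend only on $\mathcal S$ and the hidden variables. They do not depend on $z$ or $\eta$.

For Theorem 2, call a class *free* if the hub of its block is in $\mathcal S$, and let $H$ be the number of blocks whose hub is in $\mathcal S$. For Theorem 1, no class is free and we set $H=0$. Define the pairwise disjoint sets
$$Z_i=C_i\cup Q_i\cup\{x\in X:\lambda(x)=i\}.$$

Call $\mathcal S$ *admissible* if, for every class $i$ that is not free, $\mathcal S\cap Z_i$ is neither empty nor a single false candidate. Call a group *guarded* if its classes are free or $\mathcal S$ contains one of its candidates. For $x\in X$, define the event
$$A_x=\{\mathcal S\text{ is not admissible}\}\ \cup\ \{x\notin\mathcal S\text{ and the group of }x\text{ is not guarded}\}.$$

When the outlier is $x$, the event $A_x$ implies $\Delta(\mathcal S)>2$. Indeed, if class $i$ is not free, only centers in $Z_i$ can be within 2 of a point of $Q_i$, and a single false candidate misses its witness. Likewise, an outlier outside $\mathcal S$ is within 2 of $\mathcal S$ only if its group is guarded. For Theorem 1, both statements use $\eta>0$.

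From now on all laws are taken at $\eta=0$, and include the random hidden variables. Let $\mathbb P_x$ be the law of the run with outlier $x$, and let $\mathbb P$ be the law with no outlier. In both theorems,
$$\mathbb P_x(A_x)\le1/3.\tag{6}$$
For Theorem 2 this follows from the error bound $3/10$. For Theorem 1, changing $\eta$ to 0 moves each mean by at most $\eta$. By the chain rule and Pinsker's inequality, it moves the law by at most $\eta\sqrt T/(2\sigma)$ in total variation. Choose $\eta>0$ so that this is at most $1/30$.

Let $J$ be the number of classes with $\mathcal S\cap C_i=\{t_i\}$.

**Lemma 3.** *If $\mathcal S$ is admissible, at most $2s+300\ell H+J$ groups are guarded.*

*Proof.* At most $200\ell H$ classes are free. Let $F$ be the number of other classes that have a false candidate in $\mathcal S$. Admissibility gives
$$K-200\ell H+F\le|\mathcal S|\le K+s+1+e.$$
Since $e+1\le s$, we get $F\le2s+200\ell H$. A guarded group lies in one of the $H$ blocks, or contains a class counted by $F$ or by $J$. There are at most $100H+F+J$ such groups. ∎

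All groups have the same number of ambiguous points, $g=100s$, and $|\mathcal S|\le2k$. Lemma 3 therefore gives
$$\frac1{|X|}\sum_{x\in X}\mathbb P(A_x)\ \ge\ 0.98-\frac{2k}{|X|}-\frac{3\ell\,\mathbb EH}{s}-\frac{\mathbb EJ}{g}.\tag{7}$$

### 4. Three searches

We apply Lemma 1 three times. Each time we condition on all the hidden variables except the one that plays the role of $\theta$, and then average over them. The lemma does not require the auxiliary arrays of means to be valid instances.

**Finding a hub.** This step is needed only for Theorem 2. Fix a block $\beta$, and let $\theta=v_\beta\in D$. Let $f_0$ be the array in which this block has no hub. A query between $v\in D$ and a point of the block differs from $f_0$ only when $\theta=v$, and then by $\gamma$. No other query is affected.

Let $R_\beta$ count these queries, and use the events $\{\theta\in\mathcal S\}$. Then $p_0\le2k/|D|$, so
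$$\mathbb P(v_\beta\in\mathcal S)\le\frac{4k}{|D|}+\frac{44\gamma^2\,\mathbb ER_\beta}{\sigma^2|D|}.$$
Since $\sum_\beta R_\beta\le T$,
$$\mathbb EH\le\frac{4ks+44\gamma^2T/\sigma^2}{|D|}.\tag{8}$$

**Finding a true candidate.** Fix a class $i$. Let $\mathbb Q$ be the law with no outlier in which every candidate of $C_i$ is false. For $u\in C_i$, let $f_0$ be the instance with $t_i=u$. Let $f_\theta$ be the array in which $u$ is also false and $w(u)=\theta\in Q_i$. The two differ only on the pair $(u,\theta)$, and by $1+\gamma\le2$.

Let $R_u$ count the queries between $u$ and $Q_i$, and let $G_u=\{\mathcal S\cap C_i=\{u\}\}$. Lemma 1 gives
$$\mathbb P(G_u\mid t_i=u)\le2\,\mathbb Q(G_u)+\frac{176\,\mathbb E_{\mathbb Q}R_u}{\sigma^2m}.$$
The events $G_u$ are disjoint, and $\sum_uR_u\le T$. Average over $u$, sum over the classes, and use $K\le2\ell g$. This gives
$$\frac{\mathbb EJ}{g}\le2\ell\Big(\frac2m+\frac{176\,T}{\sigma^2m^2}\Big).\tag{9}$$

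**Finding the outlier.** Fix $x\in X$. Let $f_0$ be the instance with outlier $x$. Let $f_\theta$ be the instance with no outlier and $\lambda(x)=\theta$, so that there are at least $\ell$ alternatives. The array $f_\theta$ differs from $f_0$ only on pairs joining $x$ to another point of $Z_\theta$, and by $\gamma$.

Let $R_x$ count the queries that involve $x$. We use the event $A_x$, which may depend on $\theta$ as Lemma 1 allows. Then
$$\mathbb P(A_x)\le2\,\mathbb P_x(A_x)+\frac{44\gamma^2\,\mathbb ER_x}{\sigma^2\ell}.$$
By (6) and $\sum_xR_x\le2T$,
$$\frac1{|X|}\sum_{x\in X}\mathbb P(A_x)\le\frac23+\frac{88\gamma^2T}{\sigma^2\ell|X|}.\tag{10}$$

### 5. Completing the proofs

Put $\mu=\gamma^2T/(\sigma^2n\ell)$. We bound each error term using (5).

- The last term of (10) is $O(\mu)$.
- The term $2k/|X|$ in (7) is $O(k/n)$.
- The right side of (9) is $O\big(k^2/n+\mu k^4/(\gamma^2n)\big)$. This is $O(k^2/n+\mu)$ by the assumption on $n$.
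- The hub term in (7) is zero for Theorem 1. For Theorem 2, (8) bounds it by $O(k^2/n+\mu\ell^2/s)$. Here $s\ge k^{2/3}/200$, so (4) gives $\ell\le2k^{1/3}$ and $\ell^2/s\le800$.

Comparing (7) with (10), we obtain
$$0.98-\frac23\le O(k^2/n)+O(\mu).$$
If $C$ is large enough, this forces $\mu=\Omega(1)$. That is,
$$T=\Omega(\sigma^2n\ell/\gamma^2).$$

For Theorem 1, (4) gives $\ell\ge k/400$. For Theorem 2, we have $s\le\max\{k^{2/3},e+1\}$, so (4) gives $\ell\ge\frac1{400}\min\{k^{1/3},k/(e+1)\}$. Since $T\le10T_0$, both theorems follow. ∎

## Appendix B: Proof of Theorem 3

We may regard all the estimates as drawn in advance, independently of $W$.

**Two good events.** By the Gaussian tail bound, with probability at least $1-\delta/2$ every rough estimate has error at most $1/2$ and every precise estimate has error at most $\varepsilon/6$. On this event, for every $r\ge1$,
$$d(u,x)\le r\ \Rightarrow\ x\in\Gamma(u)\ \Rightarrow\ d(u,x)\le2r,\tag{11}$$
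$$d(x,p)\le2r\ \Rightarrow\ x\sim p\ \Rightarrow\ d(x,p)\le2r+\varepsilon/3.\tag{12}$$

Now fix the estimates. There are at most $5/\varepsilon$ radii, and at most $(n+1)^{4k}$ choices of a set $P$ with $|P|\le k$ together with a plan. A plan that leaves more than $n/(ek)$ points unhandled handles all of $W$ with probability at most $\exp(-M/(ek))$. By a union bound, with probability at least $1-\delta/2$, every plan that handles $W$ leaves at most $n/(ek)$ points unhandled. Assume that both events hold.

**Any returned set is good.** It has at most $k+e$ points. Each point removed from $U$ either lies in $P$ or satisfies $x\sim p$ for some $p\in P$. This stays true because $P$ only grows. At Step 5, each point still in $U$ lies in $\Gamma(E)$. By (11) and (12), the bottleneck distance is at most $2r+\varepsilon/3$.

**Cover succeeds when $r\ge\mathrm{OPT}$.** Fix an optimal clustering. By (12), the points of $P$ are pairwise more than $2r$ apart. They therefore lie in distinct optimal clusters, and $|P|\le k$. We construct a plan that handles every point.

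Let $u_p$ be the center of the cluster containing $p$. Put the centers of the other $k-|P|$ clusters in $E$. If some list has more than $L$ entries, draw $e$ independent uniform elements of $P$. They miss a given list of more than $L$ entries with probability less than $\exp(-eL/k)\le1/n$. Hence some choice of $e$ elements meets all such lists. Add their guides to $E$.

A point whose cluster contains no element of $P$ lies in $\Gamma(E)$, by (11). So does a point with a list longer than $L$. Any remaining point $x$ lies in the cluster of some $p\in P$. Then $p\in\mathcal L(x)$ by (11), and $x\sim p$ by (12). Thus the plan handles every point, and Step 2 never fails.

**The binary search.** The largest radius is at least 2, so Cover succeeds there. At the final index $j$, either $r_j=1$ or $r_{j-1}<\mathrm{OPT}$. In both cases $r_j\le\mathrm{OPT}+\varepsilon/3$. The output therefore satisfies
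$$\Delta\le2r_j+\varepsilon/3\le2\,\mathrm{OPT}+\varepsilon\le(2+\varepsilon)\mathrm{OPT}.$$

**Number of queries.** One call to Cover uses at most $k+1$ plans. Its precise estimates are of three kinds.

- Step 2 uses at most $Mk$ in total.
- The list tests use at most $nL$, since each point is removed from $U$ only once.
- A point is tested against all of $P$ only if the current plan does not handle it. These tests use at most $(k+1)\cdot\frac n{ek}\cdot k\le2nk/e$.

Step 3 uses at most $2k(k+1)n$ rough estimates per call, and the initial sample uses $Mn$.

Put $\Lambda=\log(2n/(\varepsilon\delta))$. There are $O(\Lambda)$ calls, and $M=O(k^2e\Lambda)$. In total the scheme computes $O((nk/e+k^3e)\Lambda^2)$ precise estimates and $O(nk^2e\Lambda)$ rough ones. Since $\sigma\ge1$, these cost $O(\sigma^2\Lambda/\varepsilon^2)$ and $O(\sigma^2\Lambda)$ queries each, respectively. This gives the stated bound. ∎
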